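# ON THE PRICE OF AN UNKNOWN DESIGN DENSITY IN ESTIMATING SCALING COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a random design, the scaling coefficients of a regression function are commonly estimated by dividing the responses by an estimate of the design density. We find the exponent of the best rate that any method can achieve for such a coefficient. The design density on the $d$-dimensional torus is unknown, bounded away from zero and Hölder of order $\gamma\ge2$. The regression function is Hölder of any order $s>0$, and the errors are either Gaussian with fixed variance or absent. The exponent is the minimum of an explicit sequence, and every term of the sequence is the answer for some $s$ and $d$. Thus the problem has infinitely many regimes. For $\gamma<2$ we obtain the exponent when $s\le2\gamma$, and for every $s$ the smoothness at which the known-design exponent is lost. In the noiseless case these last two results assume $d\ge4$.

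*Key words and phrases*: Inverse density weighting, minimax rates, Monte Carlo integration, NES regression, scaling coefficients.

## 1. Introduction

A wavelet regression estimator starts from integrals $\theta=\int\phi\,m$ of the regression function $m$ against scaling functions $\phi$. For a non-equally spaced (NES) design drawn from a density $f$, the average of $\phi(X_i)Y_i/f(X_i)$ is unbiased for $\theta$, but $f$ is seldom known. Pensky and Vidakovic (2001) replaced $f$ by a trimmed leave-one-out estimator. Their rates on the real line are limited by the smoothness $\gamma$ of $f$, however large the smoothness $s$ of $m$ may be. This raises the question of how much of the dependence on $\gamma$ belongs to the problem, and how much to the method.

One line of work treats noiseless responses. If $f$ is known, the optimal error in dimension $d$ is $n^{-1/2-s/d}$ (Bakhvalov (1959)), and for $s\le1$ it is attained by the nearest neighbour rule of Leluc *et al.* (2025). Rules that make no use of $f$ attain $n^{-s/d}$ (Krieg and Sonnleitner (2024)). Delyon and Portier (2016) showed that leave-one-out inverse density weights converge faster than $n^{-1/2}$ if $f$ is smooth enough. These results leave open the optimal rate for an unknown $f$ of given smoothness.

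A second line treats noisy responses by higher order influence functions. For the closely related missing data problem, Robins *et al.* (2009, 2017) obtained a rate which in our notation is $n^{-2(s+\gamma)/(2(s+\gamma)+d)}$ when $s+\gamma<d/2$. Their upper bound needs an additional smoothness condition on the covariate density; see also Newey and Robins (2018). For variance estimation, the effect of a rough design was studied recently by Aronow and Lopatto (2026), and Dobriban *et al.* (2026) introduced a two-scale estimator.

In this paper we determine the minimax exponent on the torus, for densities bounded away from zero with $\gamma\ge2$, for all $s$ and $d$, with and without noise. The known-design rate and the rate of Robins *et al.* turn out to be the first two members of an infinite sequence. The $k$-th member is governed by clusters of $k+1$ design points that lie at $k$ different scales. To our knowledge the members with $k\ge2$ are new. We borrow the idea of iterated bias correction from Robins *et al.*, the frequency decomposition of products from Bony (1981), and moment matching from Lepski *et al.* (1999).

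## 2. The estimator and its minimax properties

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $Y=m(X)+\sigma\varepsilon$. Write $\|\cdot\|_{C^s}$ for the usual Hölder norm, based on derivatives of order less than $s$. We assume:

A1. $\|f\|_{C^\gamma}\le L$ and $f\ge1/L$, where $\gamma>0$ and $L>1$;

A2. $\|m\|_{C^s}\le1$, where $s>0$;

A3. $\varepsilon$ is standard normal and independent of $X$, and $\sigma\ge0$ is fixed.

The constants $s,\gamma,L,\sigma$ are known. Fix $\phi\not\equiv0$ with $\|\phi\|_{C^s}<\infty$, for example a periodized scaling function at a fixed level. Put
$$\theta=\int\phi\,m,\qquad R_n=\inf_{\hat\theta}\ \sup_{f,m}\ \{\mathbb E(\hat\theta-\theta)^2\}^{1/2}.$$

Let $t=1-\gamma/(s-1)$ if $s>\gamma+1$, and $t=0$ otherwise. Define
$$c_1=\frac1{s+\gamma},\qquad c_2=\Big(1-\frac\gamma s\Big)_+c_1,\qquad c_{k+1}=tc_k\quad(k\ge2),$$
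and $\bar c_k=c_1+\dots+c_k$. Let $\omega=0$ if $\sigma>0$ and $\omega=s$ if $\sigma=0$. Put
$$\rho_0=\omega+\frac d2,\qquad \rho_1=\frac{2(\omega+d)}{2+dc_1},$$
and, for $k\ge2$,
$$\rho_k=\frac{d(k+1)}{2+d\bar c_k-2(c_2-c_k)}\quad(\sigma>0),\qquad \rho_k=\frac{d(k+1)+2(s-1)}{2+d\bar c_k-2c_2}\quad(\sigma=0).$$
Finally, let
$$\rho=\rho_0\ \text{ if }\rho_0\le s+\gamma,\qquad \rho=\min_{k\ge1}\rho_k\ \text{ otherwise},\qquad b_k=\rho c_k. \tag{2.1}$$

We now construct the estimator. The sample is split into a fixed number of blocks of equal size. If $\sigma=0$, one block is used to choose an interpolant $\tilde m$ satisfying A2. We subtract $\tilde m(X_i)$ from the other responses and add $\int\phi\tilde m$ at the end. In both cases we multiply the responses by $\phi(X_i)$. In the construction and in Lemmas 1–4, $Y$ and $m$ denote the modified responses and regression function, so that the target is $\int m$.

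*The weights.* Choose $h=2^{-J}$ with $nh^d\asymp\log^3n$. Let $S_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$, where $\chi$ is smooth and even, equals 1 for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. Put $\Delta_J=S_J$ and $\Delta_j=S_j-S_{j-1}$ for $j>J$. Let $K_j$ be the kernel of $\Delta_j$.

Divide half of a block into $N=\lceil\log^2n\rceil$ equal parts, and let $\hat f_1,\dots,\hat f_N$ be the density estimators with kernel $K_J$ computed from them. In place of $1/\hat f$ we use
$$W=\frac1{4L}\sum_{l=0}^N\prod_{i=1}^l\Big(1-\frac{\hat f_i}{4L}\Big).$$
Let $\mathbb Q$ be the empirical measure of the other half of the block, weighted by $W(X_i)$. Take independent copies $\mathbb Q_1,\dots,\mathbb Q_{D+1}$, where $D=\lceil\rho/\gamma\rceil$, and put $G_l=\mathbb Q_l-dx$.

*The corrections.* These are indexed by the nodes of a tree. A node of length $k$ is a sequence $\pi=((i_1,j_1),\dots,(i_k,j_k))$ of pairs of integers not less than $J$. Write $\beta_l=i_l/J$ and $z_l=j_l/J$. Starting from $F_\emptyset=1$, define
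$$F_{\pi,(i,j)}=\Delta_j(F_\pi\,\Delta_iG_{k+1}),\qquad T_\pi=\int F_\pi(x)\,Y_x\,\mathbb Q_{k+1}(dx), \tag{2.2}$$
where $Y_x$ is the response at the design point $x$. We call these nodes *plain*.

When $b_2>1$, part of the tree is replaced by statistics that use differences of responses. Put
$$p=1-\frac{z_1}{b_1},\qquad q=\frac{\rho-2\gamma z_1}s-z_2,\qquad \delta=\frac\gamma{s+2\gamma}. \tag{2.3}$$
Let $\pi_1=(i_1,j_1)$ be a node of length one, and let $C_0$ be a constant, large compared with $D$. Suppose that $J<j_2\le j_1-C_0$ and $p+q<\delta$. Then all children of $\pi_1$ with second index $j_2$ are replaced by one *anchored* node. It has the label $i_2=j_1$ and the kernel $F^y_\pi(x)=K_{j_2}(x-y)$.

The descendants of an anchored node are anchored. For an anchored node $\pi$ of length $k$, put $r=\min(j_2,\dots,j_k)$ and $\nu=F^y_\pi\,\Delta_iG_{k+1}$, and define
$$F^y_{\pi,(i,j)}=\Delta_j\nu+\Big(\int\nu\Big)\,\Xi_{j,r}(\cdot-y), \tag{2.4}$$
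$$T_\pi=\iint F_{\pi_1}(y)F^y_\pi(x)\,(Y_x-Y_y)\,\mathbb Q_2(dy)\,\mathbb Q_{k+1}(dx).$$
Here $\Xi_{j,r}=-K_j$ for $j<r$, $\Xi_{r,r}=\sum_{J\le l<r}K_l$, and $\Xi_{j,r}=0$ for $j>r$. Note that $\sum_j\Xi_{j,r}=0$.

Let $e(\pi)=sj_k+\gamma(i_1+\dots+i_k)$, increased by $j_2-r$ if $\pi$ is anchored. The root is *retained*. Any other node is retained if its parent is, its kernel is not identically zero, $k\le D$, and either $j_k=J$ or $e(\pi)\le\rho J$. The estimator is
$$\hat\theta=\sum_{\pi\ \text{retained}}(-1)^{k(\pi)}\,T_\pi. \tag{2.5}$$

**THEOREM 2.1.** *Let* A1–A3 *hold with $\gamma\ge2$. Then, for every $s>0$, $d\ge1$ and $\sigma\ge0$,*
$$R_n=n^{-\rho/d+o(1)},$$
*and the estimator (2.5) attains this rate. For each $\gamma\ge2$, $\sigma\ge0$ and $k\ge1$ there are $s$ and $d$ for which $\rho=\rho_k$ and all other $\rho_l$ are larger.*

**THEOREM 2.2.** *Let* A1–A3 *hold with any $\gamma>0$, and let $d\ge4$ if $\sigma=0$.*

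(a) *The known-design rate $R_n=n^{-\rho_0/d+o(1)}$ holds if and only if $s+\gamma\ge d/2$ when $\sigma>0$, and if and only if $\gamma\ge d/2$ when $\sigma=0$.*

(b) *If $b_2\le1$, and in particular if $s\le2\gamma$, then $R_n=n^{-\rho/d+o(1)}$, and (2.5) attains this rate.*

The proofs are in Section 3.

For noisy responses the first three values of $\rho_k/d$ are, when $s>\gamma$,
$$\frac12,\qquad \frac{2(s+\gamma)}{2(s+\gamma)+d},\qquad \frac{3s(s+\gamma)}{2s(s+\gamma)+d(2s-\gamma)}.$$
The second is the exponent of Robins *et al.* For $\gamma\ge2$, no estimator attains it when $s>2\gamma$ and $d$ is large. For $d=1$, on the other hand, $s+\gamma\ge1/2$ already gives the exponent $1/2$. So, for a density bounded away from zero, the loss in the coefficient bound of Pensky and Vidakovic (2001, Lemma 3) can be avoided.

In the $k$-th regime the decisive clusters consist of a point and $k$ others at distances $n^{-b_1/d},\dots,n^{-b_k/d}$ from it. We do not determine the factor $n^{o(1)}$. We also do not know whether (2.1) remains the exponent when $\gamma<2$ and $b_2>1$.

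## 3. Proof of Theorems 2.1 and 2.2

Lemmas 1–4 give the upper bound, and Lemmas 5 and 6 the lower bound. The sign $\lesssim$ hides constants that do not depend on $n$.

Put $\Gamma_1=0$. For $k\ge2$ put $\Gamma_k=b_2-b_k$ if $\sigma>0$, and $\Gamma_k=b_2-1$ if $\sigma=0$. Let
$$\Sigma_k=\sum_{l\le k}(b_l-1)-\frac2d\,\Gamma_k,\qquad B=1-\frac2d(\rho-\omega).$$
As a function of $\rho$, the difference $\Sigma_k-B$ is increasing and vanishes at $\rho_k$. Suppose that $\rho_0>s+\gamma$, with $d\ge4$ if $\sigma=0$. At the argument $s+\gamma$ we have $\Sigma_k\le0<B$. Hence every $\rho_k$ exceeds $s+\gamma$, and at the value (2.1)
$$\Sigma_k\le B\quad(k\ge1),\qquad 0<b_1-1\le B<1. \tag{3.1}$$
If $s>\gamma+1$, the definition of $c_k$ gives
$$(s-1)b_k+b_2+\gamma\Big(b_1+\sum_{l<k}b_l\Big)=\rho\qquad(k\ge2). \tag{3.2}$$

If $\sigma=0$, the first block is an $o(h)$-net, except with probability smaller than any power of $n$. The modified $m$ vanishes on this net. Its Taylor polynomial on a ball of radius $h$ is therefore $O(h^s)$ on the net, and hence on the ball. Thus $\|m\|_\infty\lesssim h^s$, and $\|\nabla m\|_\infty\lesssim h^{s-1}$ if $s>1$. In Lemmas 1–4 we condition on such a block. The exceptional event contributes negligibly, because the second moment of (2.5) is always polynomially bounded in $n$.

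**LEMMA 1.** *We have $\mathbb E\mathbb Q=(1+g)\,dx$, where $\|\Delta_ig\|_\infty\lesssim2^{-\gamma i}$ for all $i\ge J$. For any function $H(x,\varepsilon)$,*
$$\operatorname{Var}\int H\,d\mathbb Q\le n^{-1+o(1)}\int\mathbb E H^2(x,\varepsilon)\,dx.$$

PROOF OF LEMMA 1. Let $f_h=S_Jf$. Summing a geometric series gives
$$g=\frac{f-f_h}{f_h}-\frac f{f_h}\Big(1-\frac{f_h}{4L}\Big)^{N+1}.$$
Hence $\|g\|_\infty\lesssim h^\gamma$ and $\|g\|_{C^\gamma}\lesssim1$, which proves the first assertion.

Since $\operatorname{Var}\hat f_i(x)\to0$ uniformly, $\sup_x\mathbb E(1-\hat f_i/4L)^2\le\kappa$ for a constant $\kappa<1$. So $\mathbb EW^2\lesssim1$, which bounds the conditional variance given $W$. Next let $H_0\in L^2$. Replacing the factors by their means one at a time gives
$$\operatorname{Var}\int H_0\prod_{i\le l}(1-\hat f_i/4L)\lesssim l\,\kappa^{l-1}\frac Nn\|H_0\|_2^2.$$
Summing the square roots over $l$ bounds the variance of the conditional mean. ∎

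We record a property of the tree. With $j_0=J$, a kernel vanishes identically unless
$$\text{the two largest of }j_{l-1},\,i_l,\,j_l\text{ differ by at most }5,\text{ for every }l. \tag{3.3}$$
For plain nodes this follows from the spectra of the factors. For anchored nodes with $j_k>J$, the measure $F^y_\pi-(\int F^y_\pi)\delta_y$ has no spectrum in $|\xi|<2^{j_k-1}$, and $\int F_\pi^y=0$ unless $j_k=r$. So, if $j_k$ exceeds both $i$ and $j$ by more than 5, the kernel (2.4) equals $\Delta_j(\nu-(\int\nu)\delta_y)=0$. The other two cases are as for plain nodes. By (3.3), the number of retained nodes is bounded by a power of $\log n$.

**LEMMA 2.** $|\mathbb E\hat\theta-\theta|\le n^{o(1)}h^\rho$.

PROOF OF LEMMA 2. A bar denotes expectation, which replaces each $G_l$ by $g$.

For a plain node put $\theta_\pi=\int\bar F_\pi m$. Then $\|\bar F_\pi\|_\infty\lesssim\prod_l2^{-\gamma i_l}$, and
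$$\mathbb ET_\pi=\theta_\pi+\sum_{\pi'\text{ child of }\pi}\theta_{\pi'},\qquad |\theta_\pi|\lesssim2^{-e(\pi)}\ \text{ if }j_k>J. \tag{3.4}$$

For an anchored node let $g^-=S_{j_1-5}g$ and $g^+=g-g^-$, and put
$$\theta_\pi=\iint\bar F_{\pi_1}(y)g^+(y)\,\bar F^y_\pi(x)\{m(x)-m(y)\}\,dx\,dy.$$
The function $\bar F_{\pi_1}(1+g^-)$ has no spectrum in $|\xi|<2^{j_1-2}$. So, at length two, $\theta_\pi$ is the sum of the values of the plain nodes that $\pi$ replaces.

Let $P_r(x)=2^{rd}(1+2^r|x|)^{-M}$, where $M$ is arbitrary. Induction gives
$$|\bar F^y_\pi(x)|\lesssim2^{-(j_2-r)}\prod_{l\ge3}2^{-\gamma i_l}\,P_r(x-y). \tag{3.5}$$
Indeed, a step with $j<r$ integrates $\nu(x')$ against $K_j(x-x')-K_j(x-y)$, and the mean value theorem gives the factor $2^{j-r}$. The other steps preserve the profile $P_r$. By (3.5) and the spectral gap noted after (3.3), the inequality in (3.4) holds for anchored nodes too.

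The equality in (3.4) holds for them up to the additional term
$$\iint\bar F_{\pi_1}(y)(1+g^-(y))\,\bar F^y_\pi(x)(1+g(x))\{m(x)-m(y)\}\,dx\,dy. \tag{3.6}$$
The function $y\mapsto\bar F^y_\pi(x)$ has spectrum in $|\xi|\le k2^{j_2+1}$, so the part of (3.6) containing $m(x)$ vanishes. Moreover,
$$\Big|\int\bar F^y_\pi(1+g)\Big|\lesssim2^{-\gamma j_2}.$$
This follows from (3.5) if some $i_l$ with $l\ge3$ is at least $j_2-C_0$. Otherwise it holds because $\bar F^y_\pi$ has no spectrum in $|\xi|<2^{j_2-2}$. Hence (3.6) is $O(2^{-(s+\gamma)j_1-\gamma j_2})$.

From (2.3) we have the identity
$$\rho-(s+\gamma)z_1-\gamma z_2=b_2(s+2\gamma)(p-\delta)+\gamma q. \tag{3.7}$$
A retained anchored node has $q\ge-O(1/J)$ and $p+q<\delta$. So (3.7) is at most $O(1/J)$, and (3.6) is $O(h^\rho)$.

The alternating sum (2.5) now telescopes. Apart from the terms (3.6), the bias is a signed sum of $\theta_\pi$ over the discarded children of retained nodes. Each such child either vanishes, or has $j_k>J$ and $e(\pi)>\rho J$, or has length $D+1$. In the last case $\prod_l2^{-\gamma i_l}\le h^\rho$. The bounds decrease geometrically in $i_k$ and $j_k$, and the lemma follows. ∎

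Put $w_l=\min(\beta_l,z_l)$ and
$$\Sigma(\pi)=\sum_{l\le k}(w_l-1)-\frac2d\,\Gamma(\pi).$$
Here $\Gamma(\pi)=0$ for plain nodes. For anchored nodes $\Gamma(\pi)=z_2-r/J$ if $\sigma>0$, and $\Gamma(\pi)=z_2-1$ if $\sigma=0$.

**LEMMA 3.** *For a retained node, $\operatorname{Var}T_\pi\le n^{o(1)}h^{2\omega+d-d\Sigma(\pi)}$.*

PROOF OF LEMMA 3. The statistic $T_\pi$ is a multilinear form in $k+1$ independent random measures. Let $H$ be its kernel, including the response factor. By Lemma 1 and Hoeffding's decomposition, its variance is at most
$$n^{o(1)}\sum_{S\neq\emptyset}n^{-|S|}\Big\|\int|H|\,dx_{S^c}\Big\|_2^2,$$
where the errors are integrated along with the design points. For any $\eta>0$, the kernel is smaller than every power of $n$ when two of its arguments are more than $n^\eta h$ apart. The Cauchy–Schwarz inequality therefore gives, up to a negligible term,
$$\operatorname{Var}T_\pi\le n^{-k-1+o(1)}\|H\|_2^2.$$

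Let $N_\pi(x)$ be the $L^2$ norm of the kernel of $F_\pi(x)$, or of $F^y_\pi(x)$, in the variables integrated against the $G_l$. Each step has the form
$$\int\kappa(x,x')F_\pi(x')\,\Delta_iG(x')\,dx'.$$
The inequalities of Young and Minkowski give
$$N^2_{\pi,(i,j)}(x)\lesssim\min\Big\{\int\kappa^2N_\pi^2\,dx',\ \ 2^{id}\Big(\int|\kappa|N_\pi\,dx'\Big)^2\Big\}.$$

For plain nodes $\kappa=K_j(x-x')$, so $N_\pi^2\lesssim\prod_lh^{-dw_l}$. The response factor is $O(h^\omega)$ in mean square, which proves the claim.

For anchored nodes $\kappa=K_j(x-x')+\Xi_{j,r}(x-y)$, and induction gives
$$N_\pi^2(x)\lesssim2^{-2(j_2-r)}\prod_{l\ge2}h^{-dw_l}\cdot2^{-rd}P_r^2(x-y).$$
A step with $j\ge r$ contributes $2^{d\min(i,j)}$. For a step with $j<r$ use
$$\int\kappa^2P_r^2(x'-y)\,dx'\lesssim2^{2(j-r)}2^{rd}P_j^2(x-y),$$
together with $i\ge j-5$, which follows from (3.3). The factor $F_{\pi_1}$ contributes $h^{-dw_1}$. Finally, $Y_x-Y_y$ is $O(1)$ in mean square if $\sigma>0$, and $O(h^{s-1}|x-y|)$ if $\sigma=0$. Integration in $x$ completes the proof. ∎

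**LEMMA 4.** *Let $\gamma\ge2$ or $b_2\le1$, and let $d\ge4$ if $\sigma=0$ and $\rho_0>s+\gamma$. Then $\Sigma(\pi)\le B+o(1)$ uniformly over retained nodes.*

PROOF OF LEMMA 4. Passing to subsequences, we may fix the length and the kind of the node and replace $z_l,\beta_l$ by their limits. By (3.3), with $z_0=1$,
$$\beta_l=w_l+(z_{l-1}-z_l)_+,\qquad w_1=z_1. \tag{3.8}$$
If $\rho=\rho_0\le s+\gamma$, retention forces all $z_l=1$, and $\Sigma(\pi)=0=B$. So assume (3.1).

*Consequences of $b_2>1$.* In this case put
$$S=\sum_{l\ge2}(b_l-1)_+,\qquad \Sigma^*=b_1-1+S,\qquad \Gamma^*=\frac2d(b_2-1).$$
By (3.1), $\Sigma^*\le B+\Gamma^*$. Also
$$\frac d2(1-B)\ge\rho-s=s(b_2-1)+2\gamma b_1. \tag{3.9}$$
Hence $1-B\ge(s+2\gamma)\Gamma^*$, and
$$\delta(1-\Sigma^*)\ge\Gamma^*. \tag{3.10}$$
In particular $b_1+b_2\le3$. It follows that $b_2\le3/2$, $s>2\gamma$ and $\delta<1/4$. Since $1-B\le2-b_1$ and $b_1>s/(s-\gamma)$, (3.9) also gives
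$$d\ge4\gamma s/(s-2\gamma). \tag{3.11}$$

*Plain nodes.* Let $u_1\ge\dots\ge u_k$ be those $w_l$ that exceed 1. At a step $l$ with $w_l>1$, retention and (3.8) give
$$sz_l+\gamma\Big(w_1+\dots+w_l+\max_{i\le l}z_i-z_l\Big)\le\rho. \tag{3.12}$$
Thus $u_1\le b_1$, which settles the case $k\le1$. If $k\ge2$ and $s\le\gamma$, then (3.12) gives
$$\gamma\Sigma(\pi)\le\rho-s-2\gamma=(s+\gamma)(b_1-1)-\gamma\le\gamma(b_1-1),$$
as required.

Let $k\ge2$ and $s>\gamma$. Apply (3.12) at the latest of the steps that carry $u_1,\dots,u_l$. This gives
$$su_l+\gamma\Big(u_1+\sum_{i<l}u_i\Big)\le\rho.$$
The sequence $a_l=b_1(1-\gamma/s)^{l-1}$ satisfies these relations with equality. Define $p,q\ge0$ by (2.3), with $(u_1,u_2)$ in place of $(z_1,z_2)$, and let
$$E_l=a_1-u_1+\sum_{i\le l}(a_i-u_i).$$
Then $E_l\ge(1-\gamma/s)E_{l-1}$ and $E_2=2pb_2+q$. Hence $E_k\ge a_k(2p+q/b_2)$. For any $q'\in[0,q]$ with $2p+q'/b_2\le1$ we obtain
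$$\Sigma(\pi)=\sum_{l\le k}(a_l-1)+pb_1-E_k\le\sum_l(a_l-1)_+-(2-b_1)p-\frac{q'}{b_2}. \tag{3.13}$$
The choice $q'=0$ is allowed because $p\le1/2$. It settles the case $b_2\le1$.

Let $b_2>1$. We claim that $p+q\ge\delta$. If $u_1$ and $u_2$ are not carried by the first two steps, then (3.12) contains an extra term of at least $\gamma$, so $q\ge\gamma/s$. If they are and $z_2<z_1$, the claim holds because the node was not anchored. If they are and $z_2\ge z_1$, then (3.12) gives $(s+\gamma)u_1+\gamma u_2\le\rho$, and the claim follows from (3.7).

Take $q'=(\delta-p)_+$ in (3.13), and note that $1/b_2\ge2-b_1=1-\Sigma^*+S$. With $A=\sum_{l\ge2}(a_l-1)_+$, (3.10) gives
$$\Sigma(\pi)\le\Sigma^*+A-S-\delta(1-\Sigma^*+S)\le B+(A-S-\delta S).$$
It remains to show that $A-S\le\delta S$. If $a_3\le1$, then $A=S$. If $a_3>1$, then $b_1+b_2\le3$ forces $s>4\gamma$. By the mean value theorem,
$$a_l-b_l\le\frac{(l-2)(a_{l-1}-a_l)}{s-1}\qquad(l\ge2).$$
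Summing by parts over those $l$ with $a_l>1$ gives $A-S\le A/(s-1)$. Thus $A-S\le S/(s-2)\le\delta S$, because $(\gamma-1)s\ge4\gamma$.

*Anchored nodes.* Here $w_1=z_1$, $w_2=z_2$, $p,q\ge0$ and $p+q\le\delta$. Removing final steps with $j_l=J$ does not decrease $\Sigma(\pi)$. After their removal, $e\le\rho J$ holds at every step $l\ge2$, since a step with $j_l=J$ has a smaller value of $e$ than any later step. By (3.8),
$$(s-1-\gamma)z_l+w_2+\gamma\Big(w_1+\sum_{i\le l}w_i\Big)\le\rho\qquad(2\le l\le k).$$
Put $\delta_l=b_l-w_l$ and $E_l=\delta_2/\gamma+\delta_1+\sum_{i\le l}\delta_i$. Subtracting (3.2) gives
$$z_l-b_l\le\frac{\gamma E_l}{s-1-\gamma}.$$
Since $w_l\le z_l$, it follows that $E_l\ge tE_{l-1}$ for $l\ge3$, and so $E_k\ge E_2b_k/b_2$.

Put $\kappa=1-2\gamma/\{d(s-1-\gamma)\}$. By (3.11), $\kappa\ge7/8$. Since $\delta_1=pb_1$ and $\delta_2=q-2\gamma\delta_1/s$,
$$E_2=2\delta_1\frac{s-1-\gamma}s+\Big(1+\frac1\gamma\Big)q\in[0,b_2].$$
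If $\sigma>0$, then $\Gamma(\pi)\ge w_2-z_k$. If $\sigma=0$, then $\Gamma(\pi)=w_2-1$. In both cases
$$\Sigma_k-\Sigma(\pi)\ge\kappa E_k-\delta_1-\Big(\frac1\gamma+\frac2d\Big)\delta_2.$$
Moreover $B-\Sigma_k\ge(1-b_k)_+$, by (3.1) at $k$ and $k-1$. Therefore
$$B-\Sigma(\pi)\ge\frac{\kappa E_2}{b_2}-\delta_1-\Big(\frac1\gamma+\frac2d\Big)\delta_2.$$
The right side is a linear form in $\delta_1\ge0$ and $q\ge0$. The coefficient of $\delta_1$ is
$$\frac2{b_1}-1+\Big(\frac2s+\frac{4\gamma}{sd}\Big)\Big(1-\frac1{b_2}\Big)\ge0.$$
Since $d\ge4\gamma$, the coefficient of $q$ is at least $\frac7{12}(1+1/\gamma)-\frac3{2\gamma}$, which is positive for $\gamma\ge2$. ∎

We turn to the lower bound. In Lemmas 5 and 6 we fix $K\ge1$, take $\rho=\rho_K$ and $b_k=\rho c_k$, and assume that
$$b_K>1,\qquad\rho<\rho_0,\qquad K=1\ \text{ or }\ \gamma\ge2. \tag{3.14}$$
Let $h_0=n^{-1/d}$ and $\langle\xi\rangle=\max(|\xi|,1/h_0)$. Fix an even $\psi\in C_c^\infty(\mathbb R^d)$ equal to 1 near the origin.

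The next lemma constructs the mixed moments of $m$ and $f$ that the two priors will differ by. The functions $U_k$ are the part of this difference that the sample can see.

**LEMMA 5.** *There are translation invariant functions $M_k(x;x_1,\dots,x_k)$ on $(\mathbb R^d)^{k+1}$, $0\le k\le K$, with $M_0=1$ and the following properties. Put $M_{K+1}=0$ and*
$$U_k=M_k+\sum_{l=1}^{k+1}M_{k+1}(x;x_1,\dots,x_{l-1},x,x_l,\dots,x_k).$$

(i) *With $x_0=x$, we have $M_k=\int\prod_{l=0}^k\cos(\xi_l\cdot x_l+\varphi_l)\,d\mu_k(\xi,\varphi)$ for signed measures $\mu_k$. There is a constant $C$ such that, for each $\eta\in(0,1)$ and large $n$,*
$$\int\langle\xi_0\rangle^{s+\eta}\prod_{l\ge1}\langle\xi_l\rangle^\gamma\,d|\mu_k|\le n^{C\eta}h_0^{-\rho}.$$

(ii) *$U_0=0$. If $K=1$, then $U_1=-\psi((x-x_1)/h_0^{b_1})$, and otherwise $U_1=0$. For $k\ge1$ and fixed $x_1$,*
$$n^{k+1}\int U_k^2\,\Omega_k^2\,dx\,dx_2\cdots dx_k\le n^{o(1)}h_0^{-2\rho}.$$
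*Here $\Omega_k=1$ if $\sigma>0$. If $\sigma=0$, then $\Omega_1=h_0^{-s}$, and for $k\ge2$, $\Omega_k$ is $h_0^{1-s}$ divided by the distance from $x$ to the affine hull of $x_1,\dots,x_k$.*

PROOF OF LEMMA 5. Let $v_1=h_0^{b_1}$ and $v_2=h_0^{b_2}$. Put
$$M_1=-\psi\Big(\frac{x-x_1}{v_1}\Big),\qquad M_2=\frac12\,\psi\Big(\frac{x_2-x_1}{v_1}\Big)\psi\Big(\frac{x-x_1}{v_2}\Big),$$
the latter only if $K\ge2$. Then $U_0$ and $U_1$ are as stated. Property (i) holds for $k=0$ because $\rho>s$. For $k=1,2$ it follows by Fourier inversion from $v_1^{s+\gamma}=v_2^sv_1^{2\gamma}=h_0^\rho$. If $K=1$, the bound in (ii) is the equation $\Sigma_1=B$.

Let $K\ge2$. By (3.2) and $\Sigma_K=B$, the sum $V=\sum_{l\le K}(b_l-1)$ satisfies
$$\frac d2(1-V)=\rho-\omega-\Gamma_K\ge\gamma\Big(b_1+\sum_{l<K}b_l\Big). \tag{3.15}$$
(For $K=2$ the identity (3.2) needs only $s>\gamma$.) In particular $d\ge4K$.

*Construction.* We obtain $M_{k+1}$ by interpolating $-M_k$ with affine functions. This becomes expensive near affinely dependent configurations, so we sort configurations by dyadic numbers $\alpha_j\le1$ that measure their degeneracy.

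An *atom* of order $k$ and type $(\alpha_1,\dots,\alpha_{k-1})$ is a function
$$A_k\,\Phi(\zeta_1,\dots,\zeta_{k-1},u),\qquad u=\frac{x-x_1}{v_k},\qquad \zeta_j=\frac1{\alpha_j}\Big(\frac{x_{j+1}-x_1}{v_j}-\sum_{i<j}a_{ji}\zeta_i\Big).$$
The constants $a_{ji}$ are bounded, and $\Phi$ ranges over a bounded subset of $C_c^\infty$. On the support of $\Phi$, the vectors $\zeta_j$ are uniformly linearly independent. A dyadic partition of unity in $|x_2-x_1|/v_1$ writes $M_2$, almost everywhere, as a sum of atoms with $A_2=1$.

Given an atom of order $k\ge2$, write $u=\sum_{i<k}a_i\zeta_i+u^\perp$, with $u^\perp$ orthogonal to the $\zeta_i$. Use smooth partitions of unity to cut the atom into *pieces*. On each piece $|u^\perp|\asymp\alpha_k$, and $(a_i)$ is within $O(\alpha_k)$ of a point $(a_{ki})$ of $\alpha_k\mathbb Z^{k-1}$. For each $\alpha_k$ there are $O(\alpha_k^{-(k-1)})$ pieces, with bounded overlap.

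Rename $x$ as $x_{k+1}$. A piece is then $A_k$ times a function of $\zeta_1,\dots,\zeta_k$ of the same kind as $\Phi$. Let $\zeta_k^\perp$ be the component of $\zeta_k$ orthogonal to the earlier vectors. The affine function
$$\ell(x)=\frac{(x-x_1)\cdot\zeta_k^\perp}{\alpha_kv_k|\zeta_k^\perp|^2}$$
vanishes at $x_1,\dots,x_k$ and equals 1 at $x_{k+1}$.

Put $\kappa_j=j+(j+1)\gamma$, and define $v_{k+1}$ by
$$v_{k+1}^{s-1}\,v_2\,v_1^\gamma\prod_{j\le k}v_j^\gamma\alpha_j^{\kappa_j}=h_0^\rho. \tag{3.16}$$
If $k=K$ or $v_{k+1}>h_0$, the piece is *stopped*. Otherwise multiply it by $-\ell(x)\psi((x-x_1)/v_{k+1})$. The result is an atom of order $k+1$, with $A_{k+1}=A_kv_{k+1}/(\alpha_kv_k)$. Let $M_{k+1}$ be the sum of these atoms. Since $v_{k+1}/v_k\to\infty$ uniformly, $U_k$ is the sum of the stopped pieces of order $k$.

*Proof of (i).* For $k\ge3$, the number of types in $M_k$ is bounded by a power of $\log n$. Each type contains $O(\prod_{j<k}\alpha_j^{-(j-1)})$ atoms, and
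$$A_k=\frac{v_k}{v_2}\prod_{2\le j<k}\alpha_j^{-1}.$$
Apply Fourier inversion to $\Phi$. Up to rapidly decreasing tails, the frequency of $x$ is $O(1/v_k)$. The frequency of $x_{i+1}$ is $O(v_i^{-1}\prod_{i\le j<k}\alpha_j^{-1})$, and that of $x_1$ obeys the same bound as that of $x_2$. All these bounds lie between $1/h_0$ and a fixed power of $n$. So one type contributes to (i) at most
$$n^{C\eta}\,v_k^{1-s}v_2^{-1}v_1^{-\gamma}\prod_{j<k}v_j^{-\gamma}\alpha_j^{-\kappa_j}=n^{C\eta}h_0^{-\rho}.$$

*Proof of (ii).* Write $\alpha_j=h_0^{y_j}$ and $v_j=h_0^{\tilde b_j}$. Comparing (3.16) with (3.2), we get $\tilde b_1=b_1$, $\tilde b_2=b_2$ and
$$\tilde b_3=tb_2-\frac{\kappa_1y_1+\kappa_2y_2}{s-1},\qquad \tilde b_{j+1}=t\tilde b_j-\frac{\kappa_jy_j}{s-1}\quad(j\ge3). \tag{3.17}$$
The pieces of order $k$ with given $\alpha_1,\dots,\alpha_k$ have bounded overlap and total volume $O(\prod_{j\le k}v_j^d\alpha_j^{d-j+1})$. On them the distance in $\Omega_k$ is of order $\alpha_kv_k$. Their contribution to the left side of (ii) is therefore $O(h_0^{\Psi_k-2\rho})$, where
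$$\Psi_k=d\sum_{j\le k}(\tilde b_j-1)+\sum_{j\le k}(d-j-1)y_j-2\tilde\Gamma_k-dB.$$
Here $\tilde\Gamma_k$ is $\Gamma_k$ with $\tilde b_k$ in place of $b_k$.

It suffices to prove that $\Psi_k\ge0$ for stopped pieces. Indeed, the types with bounded $y_j$ number at most a power of $\log n$, and the remaining ones form a geometric series.

If a piece is stopped at $k<K$, continue (3.17) formally with $y_j=0$ for $j>k$. Then $\tilde b_j<1\le\tilde b_k$ for $j>k$, so $\Psi_k\ge\Psi_K$. Now $\Psi_K$ is affine in $y$, and it vanishes at $y=0$ because $\Sigma_K=B$. We show that its coefficients are nonnegative.

This is clear for $y_K$, and for $y_1$ if $K=2$. If $K\ge3$, the coefficient of $y_1$ is at least that of $y_2$. For $2\le j<K$, the coefficient of $y_j$ is at least $d-j-1-(d+2)H_j$, where
$$H_j=\frac{\kappa_j}{s-1}\sum_{i=0}^{K-j-1}t^i=\frac{\kappa_j}\gamma\cdot\frac{b_j-b_K}{b_j}\le\Big(1+\frac{3j}2\Big)\frac{b_j-b_K}{b_j}.$$

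The differences $e_l=b_l-b_{l+1}$ decrease in $l$. There are at most $j-1$ indices with $j\le l<3j/2$. Hence
$$\sum_{j\le l<3j/2}\Big(\frac{3j}2-l\Big)e_l\le\frac{j(j-1)}2\,e_j\le\sum_{l<j}le_l.$$
It follows that
$$V\ge\sum_{l<K}le_l\ge\frac{3j}2(b_j-b_K),$$
and so $H_j\le1-(1-V)/b_j$. By (3.15), $H_j<1$ and $d(1-H_j)\ge2\gamma(j+1)\ge j+3$. The coefficient is therefore nonnegative. ∎

**LEMMA 6.** *Let (3.14) hold, and let $d\ge4$ if $\sigma=0$. Then $R_n\ge n^{-\rho_K/d-o(1)}$.*

PROOF OF LEMMA 6. We may suppose that the design is a Poisson process $\Pi$ of intensity $n(1+g)$, with $\|g\|_{C^\gamma}=o(1)$. With probability tending to one, this yields $\lfloor n/2\rfloor$ independent observations from a density that satisfies A1.

Fix a small $\eta>0$, and now let $h=1/\lceil n^{(1+\eta)/d}\rceil$. In the definition of $\langle\xi\rangle$ replace $h_0$ by $h$. This changes only the constant $C$ in Lemma 5. Exponents written as $C\eta$ will have $C$ independent of $\eta$.

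Changing the sign of $\phi$ if necessary, take of the order of $h^{-d}$ disjoint cubes of side $h$ on which $\phi$ exceeds a positive constant. The priors are independent across these cells, and $m=g=0$ outside them.

*The priors on one cell.* Let $\chi_0\ge0$ and $\chi_1$ be fixed smooth bumps rescaled to the cell, with $\chi_1=1$ near the support of $\chi_0$. If $\sigma>0$, put $Z=0$. If $\sigma=0$, put $Z(x)=h^sZ_0(x/h)$, where $Z_0$ is the stationary Gaussian field with spectral density $(1+|\xi|^2)^{-(s+\eta+d/2)}$. Its local $C^s$ norm has Gaussian tails. Its reproducing kernel space is the Sobolev space of order $s+\eta+d/2$.

For $k\le K$, frequencies $\xi$, phases $\varphi$ and $\tau\in[-1,1]^{k+1}$, let
$$m=n^{-\eta}\chi_0\Big\{Z+n^{-\eta}\tau_0\langle\xi_0\rangle^{-s-\eta}\cos(\xi_0\cdot x+\varphi_0)\Big\},$$
$$g=n^{-\eta}\chi_1\sum_{l=1}^k\tau_l\langle\xi_l\rangle^{-\gamma}\cos(\xi_l\cdot x+\varphi_l).$$
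Then $\|g\|_{C^\gamma}=o(1)$, and A2 holds on the whole torus with probability tending to one.

Let $N_0=\lceil3/\eta\rceil+K$. Choose a finitely supported signed measure $\lambda$ on $[-1,1]$ with $\int\tau^a\,d\lambda=\mathbf 1(a=1)$ for $0\le a\le N_0$. Put $\epsilon_n=h_0^\rho n^{-C_1\eta}$, where $C_1$ is large and independent of $\eta$. On the parameters $(k,\xi,\varphi,\tau)$ consider the signed measure
$$\nu=\epsilon_n\sum_kn^{(k+2)\eta}\langle\xi_0\rangle^{s+\eta}\prod_{l\ge1}\langle\xi_l\rangle^\gamma\;\mu_k\otimes\lambda^{\otimes(k+1)}.$$
It has total mass zero. By Lemma 5(i), its total variation tends to zero. Complete its positive and negative parts to probability measures by putting the remaining mass at $\tau=0$. These are the two priors, with $Z$ drawn independently.

Only $k=0$ contributes to the difference of the prior means of $\int\phi m$ over the cell, and this difference is $\epsilon_n\int\phi\chi_0$. So the prior means of $\theta$ differ by a quantity of order $\epsilon_n$. The prior standard deviations are $O(h^{s+d/2})$. This is $o(\epsilon_n)$ for small $\eta$, because $\rho<\rho_0$.

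*The likelihood ratio.* Let $\mathbb P_\pm$ be the laws of the data in one cell, and let $\mathbb P_0$ be their law when $\tau=0$. Then $\mathbb P_++\mathbb P_-\ge\mathbb P_0$. Let $\mathcal E$ be the event that the cell contains at most $N_0$ points. Its complement has probability $O(n^{-3})$. The squared Hellinger distance between $\mathbb P_+$ and $\mathbb P_-$ is therefore at most
$$O(n^{-3})+\mathbb E_0\Big[\mathbf 1_{\mathcal E}\Big(\int\Lambda\,d\nu\Big)^2\Big], \tag{3.18}$$
where
$$\Lambda=e^{-n\int g}\prod_{x\in\Pi}(1+g(x))\cdot\exp\Big(\bar m^T\mathbf V^{-1}Y-\frac12\|\bar m\|_{\mathbf V}^2\Big).$$
Here $\bar m$ and $\mathbf V$ are the conditional mean and covariance of the responses, and $\|a\|_{\mathbf V}^2=a^T\mathbf V^{-1}a$. If $\sigma=0$, responses at zeros of $\chi_0$ are omitted. In that case $\|a\|_{\mathbf V}$ is the least norm of an interpolant of $a$ in the reproducing kernel space of $n^{-\eta}\chi_0Z$.

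On $\mathcal E$ we have $\|\bar m\|_{\mathbf V}\lesssim n^{-\eta}|\tau_0|$. For $\sigma>0$ this is immediate. For $\sigma=0$, multiply the cosine by a cutoff that equals 1 at the design points and is supported in balls of radius $1/\langle\xi_0\rangle$ around them, and compute the Sobolev norm.

Thus $\mathbf 1_{\mathcal E}\Lambda$ is analytic in $\tau$, and bounded in $L^2(\mathbb P_0)$ for complex $|\tau_l|\le n^\eta$. By Cauchy's estimates, integration against $\lambda^{\otimes(k+1)}$ extracts the coefficient of $\tau_0\tau_1\cdots\tau_k$, with an $L^2$ error of $O(n^{-3})$.

For a function $H$ of $k$ points define
$$I_k^\Pi(H)=\sum_{S\subset\{1,\dots,k\}}(-n)^{k-|S|}\sum_{x_S}\int H\,dx_{S^c},$$
where $x_S$ runs over t-uples of distinct points of $\Pi$. The coefficient of $\tau_1\cdots\tau_k$ in $e^{-n\int g}\prod(1+g(x))$ is $I_k^\Pi$ applied to the tensor product of the $k$ components of $g$.

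Hence, on $\mathcal E$ and up to the error above, $\int\Lambda\,d\nu=\epsilon_na^T\mathbf V^{-1}Y$, where for $x\in\Pi$
$$a(x)=\chi_0(x)\sum_kI_k^\Pi\big(\chi_1^{\otimes k}M_k(x;\cdot)\big)=\chi_0(x)\sum_kI_k^{\Pi\setminus x}\big(\chi_1^{\otimes k}U_k(x;\cdot)\big). \tag{3.19}$$
The second equality is obtained by separating the tuples that contain $x$. So (3.18) is $O(n^{-3}+\epsilon_n^2\,\mathbb E_0\mathbf 1_{\mathcal E}\|a\|_{\mathbf V}^2)$.

*The norm of $a$.* On $\mathcal E$, (3.19) is a sum of boundedly many integrals of vectors $\chi_0(x)\mathbf e_x$, where $\mathbf e_x$ is a coordinate vector. If $\sigma>0$, these vectors have bounded norm.

If $\sigma=0$ and $k\ge2$, interpolate $\chi_0(x)\mathbf e_x$ by $\chi_0$ times a product of affine functions, each equal to 1 at $x$. One factor vanishes at $x_1,\dots,x_k$, and one vanishes at each remaining point $y$ of $\Pi$. This gives
$$\|\chi_0(x)\mathbf e_x\|_{\mathbf V}\lesssim n^{C\eta}\,\Omega_k\prod_y\frac h{|x-y|}.$$

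If $\sigma=0$ and $K=1$, the terms with $S=\emptyset$ are treated in the same way, without the first factor. For the other terms, use the symmetry of $U_1$ to combine the pairs $(x,x_1)$ and $(x_1,x)$. The cutoff $\chi_1$ plays no role here, because $h_0^{b_1}=o(h)$ for small $\eta$. The resulting vector is $\chi_0(x)\mathbf e_x+\chi_0(x_1)\mathbf e_{x_1}$. Interpolate it with factors that equal 1 on the line through $x$ and $x_1$ and vanish at $y$. The same bound results, with $|x-y|$ replaced by the distance from $y$ to that line.

For $d\ge4$, the square of each factor of the product has integral $O(h^d)$ over the cell. Since $nh^d\le1$, the squared product has bounded expectation. Now apply the Cauchy–Schwarz inequality in $x_{S^c}$, the multivariate Mecke formula (Last and Penrose (2018)) and Lemma 5(ii). They give
$$\mathbb E_0\mathbf 1_{\mathcal E}\|a\|_{\mathbf V}^2\lesssim n^{C\eta}h^dh_0^{-2\rho}.$$

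For large $C_1$, (3.18) is therefore $o(h^d)$. Summing over the cells, the total variation distance between the two mixture laws tends to zero. The method of two fuzzy hypotheses (Tsybakov (2009), Section 2.7.4) gives $R_{\lfloor n/2\rfloor}\gtrsim\epsilon_n$. Since $\eta$ is arbitrary, the lemma follows. ∎

PROOF OF THEOREM 2.1. By Lemmas 3 and 4, each retained $T_\pi$ has variance at most $n^{o(1)}h^{2\omega+d-dB}=n^{o(1)}h^{2\rho}$. Together with Lemma 2, this shows that (2.5) has root mean squared error at most $n^{-\rho/d+o(1)}$.

The bound $R_n\gtrsim n^{-\rho_0/d}$ holds even when $f$ is known. For $\sigma>0$ it is the two-point bound. For $\sigma=0$ it is the theorem of Bakhvalov (1959): no randomized rule with $n$ evaluations integrates a $C^s$ ball with error $o(n^{-1/2-s/d})$. We apply it to $\phi m$ on a cube where $\phi$ does not vanish. This settles the case $\rho_0\le s+\gamma$.

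Let $\rho_0>s+\gamma$. If $\sigma=0$, this forces $d>4$. By (3.1), $B>0$, so $\rho<\rho_0$. Let $K$ be the smallest index with $\rho=\rho_K$. Then $b_K>1$. For $K=1$ this is part of (3.1). For $K\ge2$, the inequality $b_K\le1$ would give $\Sigma_{K-1}\ge\Sigma_K=B$, contradicting the choice of $K$. Lemma 6 now gives the lower bound.

For the last assertion, note that $\rho_k\to(k+1)/\bar c_k$ as $d\to\infty$, and that only finitely many $k$ compete for the minimum. The limit at $k$ is smaller than the limit at $k-1$ exactly when $\Theta_k=(k+1)c_k-\bar c_k>0$. If $s<2\gamma$, then $\Theta_k<0$ for all $k\ge2$, so the index 1 is the unique minimizer.

For $s\ge2\gamma$, $\Theta_k$ is strictly decreasing in $k$. For $k\ge2$ it is nonpositive at $s=2\gamma$ and positive for large $s$. Taking $s$ slightly above its largest zero gives $\Theta_k>0>\Theta_{k+1}$. Then $k$ is the unique minimizer for large $d$. ∎

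PROOF OF THEOREM 2.2. If $b_2\le1$, Lemma 4 holds for every $\gamma>0$. Also, either $\rho=\rho_0$, or the index $K$ above equals 1, so that Lemma 6 applies. The preceding proof therefore gives (b). The condition $b_2\le1$ holds when $s\le2\gamma$, because $b_1<2$.

The conditions in (a) say that $\rho_0\le s+\gamma$. If this holds, then $b_2\le1$ and (b) applies. If it fails, then $s+\gamma<\rho_1<\rho_0$, and Lemma 6 with $K=1$ excludes the known-design rate. ∎
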